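# Computing Combination Properties: Finite Axioms and Busy Beavers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Zohar and Barrett classified many-sorted theories by seven properties used in theory combination, and used the Busy Beaver function to fill in their table. We ask whether the place of a finitely axiomatized theory in this table can be computed from its axioms. We show that it can for the signatures of the table (finitely many sorts and at most one unary function, from a sort to itself), with all properties taken with respect to all sorts. If unary predicates are added on the sort of the function, six of the properties remain decidable, and the finite model property yields a witness of linear size. Convexity, however, becomes undecidable with a single predicate, even for one-sorted theories that have the other six properties. Its shortest counterexamples then grow at a Busy Beaver rate.

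## 1 Introduction

Before a theory is given to a combination procedure, someone has to prove that it meets the procedure's requirements. Toledo, Zohar and Barrett [1, 2] organized seven such requirements in a table: stable infiniteness, smoothness, finite witnessability, strong finite witnessability, convexity, the finite model property and stable finiteness. Each of the 36 lines of the table in [2] is a Boolean combination of them. The examples use no predicates and at most one unary function. Twelve lines have the finite model property without finite witnessability, and are filled by theories whose infinitely many axioms encode the Busy Beaver function.

A user of an SMT solver writes finitely many axioms. This suggests a question: **given finitely many axioms in one of these signatures, can we compute their line in the table?**

Later work settled the entries that had been left open [3], added further properties [4, 5], and characterized which sets of theories can be combined [6, 7]. It does not address recognizing the properties from axioms. The closest work that does is by Kirchner, Ranise, Ringeissen and Tran [8], who check sufficient conditions for stable infiniteness by saturation. On the negative side, Bonacina et al. [9] give a theory for which satisfiability is decidable but satisfiability in infinite models is not. The first-order logic of one unary function is decidable [10], and its spectra are eventually periodic [11, 12]. These facts concern one formula at a time, whereas each of our properties quantifies over all quantifier-free formulas.

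We answer the question affirmatively and show that the answer changes when one predicate is added (Table 1).

| Signature | The six properties other than convexity | Convexity |
|---|---|---|
| $n$ sorts, at most one function $s:\sigma\to\sigma$ | decidable | decidable |
| $n$ sorts, $s$, unary predicates on $\sigma$ | decidable | undecidable, already for one sort and one predicate |

*Table 1. Deciding the properties, with respect to all sorts, from a finite axiomatization.*

Under finite axiomatization the Busy Beaver thus leaves the columns where [2] placed it, and with one predicate it reappears in the column for convexity.

Several ingredients are known. Quantifier elimination for one unary function appears, for example, in [13]. Describing models by linear systems that count local types follows the treatment of counting logics in [14]. The link between convexity and direct products goes back to McKinsey [15], as does the use of finite models for deciding satisfiability. Quasi-identities of one unary function were studied by Kartashov [16]. Our undecidability proof borrows from distributed synthesis [17] the idea of viewing one tree in two ways, each of which merges different branches.

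**Outline:** Section 2 fixes notation. Section 3 presents the decision procedures, and Section 4 the theories that make convexity undecidable. Section 5 concludes. All proofs are in the appendix.

## 2 Preliminary Notions

### 2.1 Many-sorted Logic

The signature $\Sigma_s^n[\Pi]$ has sorts $\sigma=\sigma_1,\dots,\sigma_n$, a function $s:\sigma\to\sigma$, and a finite set $\Pi$ of unary predicates on $\sigma$. The signatures of [2] are either empty or have this form with $\Pi=\emptyset$. The empty ones need no separate treatment, since adding $s$ with the axiom $\forall x.\,s(x)=x$ preserves each of the seven properties and its failure [1, 2].

Throughout, $\mathcal T$ is axiomatized by a single $\Sigma_s^n[\Pi]$-sentence $\theta$. The *size* of a structure is the tuple of cardinalities of its sorts, and tuples are ordered coordinatewise. A *cube* is a conjunction of literals.

We write a structure as $(A,v)$, where $A$ is its part of sort $\sigma$ and $v$ lists the cardinalities of the other sorts. Fix $t\ge2$ that is at least the quantifier rank of $\theta$. Let $\hat v$ be $v$ with all entries above $t$ replaced by $t$, and let $U=\{1,\dots,t\}^{n-1}$. For $u\in U$, expand the quantifiers over the other sorts into finite conjunctions and disjunctions, using domains of sizes $u$. This gives a one-sorted sentence $\theta_u$, and
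$$(A,v)\models\theta\iff A\models\theta_{\hat v},$$
because quantifier rank $t$ cannot distinguish between pure sets with at least $t$ elements.

### 2.2 Theory Combination Properties

We follow [2], always with respect to all sorts. Below, $\phi$ ranges over quantifier-free formulas, and models are models of $\mathcal T$.

- **SI** (stably infinite): every satisfiable $\phi$ has a model with all sorts infinite.
- **FM** (finite model property): every satisfiable $\phi$ has a finite model.
- **SF** (stably finite): if $\phi$ has a model of size $v$, it has a finite model of size at most $v$.
- **SM** (smooth): if $\phi$ has a model of size $v$, it has a model of every size $v'\geq v$.
- **CV** (convex): a cube that implies a non-empty disjunction of equalities between variables implies one of them. A cube for which this fails is a *counterexample to convexity*.

A *witness* is a computable map $\mathit{wit}$ on quantifier-free formulas with two properties. First, $\phi$ is $\mathcal T$-equivalent to $\exists\vec w.\,\mathit{wit}(\phi)$, where $\vec w$ are the new variables. Second, if $\mathit{wit}(\phi)$ is satisfiable, it has a model in which every element is the value of one of its variables.

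An *arrangement* is a cube that specifies, for a finite set of variables, exactly which are equal. A witness is *strong* if the second property holds for $\mathit{wit}(\phi)\wedge\delta$ for every arrangement $\delta$. The theory is **FW** if it has a witness and **SW** if it has a strong one.

### 2.3 Patterns

We view a one-sorted structure as a graph with edges $a\to s(a)$. The *color* of a node is the set of predicates it satisfies. A *pattern* is a finite colored graph in which every node has at most one outgoing edge. An *embedding* is an injective map that preserves colors and edges.

For a one-sorted sentence $\alpha$, let $\mathrm{Age}(\alpha)$, $\mathrm{Fin}(\alpha)$ and $\mathrm{Inf}(\alpha)$ be the classes of patterns that embed in some model, some finite model and some infinite model of $\alpha$, respectively. MSO stands for monadic second-order logic.

## 3 Deciding model-theoretic properties

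### 3.1 Signatures with Predicates

Separate pieces of a pattern can be joined inside a model in unboundedly many ways. Our first result shows that embeddability is nevertheless definable on the pattern itself.

**Theorem 1.** *From a one-sorted sentence $\alpha$ over $s$ and unary predicates, one can compute:*

1. *MSO sentences that define $\mathrm{Age}(\alpha)$, $\mathrm{Fin}(\alpha)$ and $\mathrm{Inf}(\alpha)$ among patterns;*
2. *for any given pattern, a Presburger definition of the set of sizes of the countable models of $\alpha$ in which it embeds;*
3. *a number $N$ such that every finite model of $\alpha$ with more than $N$ elements has a proper finite extension satisfying $\alpha$;*
4. *a number $b$ such that every $D\in\mathrm{Fin}(\alpha)$ embeds in a model of $\alpha$ with at most $b(|D|+1)$ elements.*

Four of the properties then become inclusions between definable classes. A *one-point extension* of a structure is an extension with exactly one more element.

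**Theorem 2.** *Let $u,u'$ range over $U$. The theory $\mathcal T$ is:*

1. ***SI** iff $\mathrm{Age}(\theta_u)\subseteq\mathrm{Inf}(\theta_{(t,\dots,t)})$ for all $u$;*
2. ***FM** iff $\mathrm{Age}(\theta_u)\subseteq\bigcup_{u'\ge u}\mathrm{Fin}(\theta_{u'})$ for all $u$;*
3. ***SF** iff $\mathrm{Age}(\theta_u)\subseteq\mathrm{Fin}(\theta_u)$ for all $u$;*
4. ***SM** iff, for all $u\le u'$, we have $\mathrm{Inf}(\theta_u)\subseteq\mathrm{Inf}(\theta_{u'})$, and every finite model of $\theta_u$ satisfies $\theta_{u'}$ and has a one-point extension satisfying $\theta_u$.*

*All four properties are decidable from the signature and $\theta$.*

With finitely many axioms, one can search for finite models, so **FM** and **FW** coincide. In our signatures the search is unnecessary.

**Theorem 3.** *$\mathcal T$ is **FW** iff it is **FM**. In that case one can compute from $\theta$ a witness that adds to $\phi$ only trivial equalities $z=z$, whose number is linear in the length of $\phi$.*

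Strong finite witnessability asks for the existence of a program. It too has a purely structural description.

**Theorem 4.** *$\mathcal T$ is **SW** iff the following hold whenever $u\le u''\le u'$ in $U$ and a model $A$ of $\theta_u$ extends to a model $B$ of $\theta_{u'}$:*

- *(W1) if $A$ is finite, then for every finite $k$ with $|A|\le k\le|B|$, it extends to a model of $\theta_{u''}$ of size $k$;*
- *(W2) every pattern that embeds in $A$ belongs to $\mathrm{Fin}(\theta_{u''})$.*

*These conditions are decidable, and when they hold a strong witness can be computed from $\theta$.*

Politeness (**SM** and **FW**) and strong politeness (**SM** and **SW**) are therefore decidable as well.

### 3.2 Signatures without Predicates

Convexity involves homomorphisms, which may merge nodes. Without predicates, the possible merges depend only on heights of nodes and on divisibility between cycle lengths, and both can be controlled.

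**Theorem 5.** *If $\Pi=\emptyset$, it is decidable from the signature and $\theta$ whether $\mathcal T$ is convex.*

**Corollary 1.** *For finitely axiomatized theories over the signatures of [2], the line of the theory in Table 2 of [2] is computable from its axioms.*

**Example.** The theory of an involution without fixed points has two-element models with no one-point extension that is a model. It is not smooth, fails (W1), and lies in line 15. The theory of an injective, non-surjective function has no finite models and lies in line 9.

## 4 A family of Busy Beaver theories

In [2], predicates are set aside when choosing signatures. We now add a single one, $P$, and associate with each Turing machine $\mathcal M$ a one-sorted theory $\mathcal T_{\mathcal M}$.

### 4.1 Combs

The machine is deterministic and has tape cells $0,1,2,\dots$. It starts at cell $0$ of a blank tape in a non-halting state, does not move in its first step, and never moves left from cell $0$. Once it halts, its configuration stays fixed.

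The *content* of a cell is its symbol, together with the state if the head is there. Let $\gamma_d(i)$ be the content of cell $i$ at time $d$. Put $\gamma_d(-1)=\triangleright$, and write $\square$ for a blank cell without the head. Then $\gamma_d(i)=\square$ whenever $i\ge d\ge1$. For a computable local rule $\rho$,
$$\gamma_{d+1}(i)=\rho\big(\gamma_d(i-1),\gamma_d(i),\gamma_d(i+1)\big).$$

A *tile* is a triple of contents or the symbol $\#$. A pair of tiles $(\tau,\tau')$ is a *step* if $\tau=(a,b,c)$ and one of the following holds:

- $\tau'=(a',\rho(a,b,c),c')$, with $a'=\triangleright$ if $a=\triangleright$;
- $\tau'=\#$, and $b$ does not carry a non-halting state.

A tile $\tau$ *overlaps* $\tau'$ if both are $\#$, or if $\tau=(a,b,c)$ and $\tau'=(b,c,\cdot)$.

A *tag* is a triple $(p,\tau,f)$, where $\tau$ is a tile and $p,f\in\{0,1\}$. We call $p$ its parity. A finite tagged tree is *legal* if every node with tag $(p,\tau,f)$ has:

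- no children, if $\tau=\#$;
- one child, tagged $(p,\tau',0)$ with $(\tau,\tau')$ a step, if $\tau\ne\#$ and $f=0$;
- such a child and a second one, tagged $(1-p,\tau'',1)$ with $\tau''=\#$ or $\tau''=(\cdot,\square,\square)$, if $\tau\neq\#$ and $f=1$.

A *comb* is a legal tree whose root has the tag $\lambda_0=(0,(\triangleright,\gamma_0(0),\square),1)$.

The nodes of a comb can be written as $(i,d)$, with $0\le i\le\nu$ and $i\le d\le\nu_i$, where $\nu_\nu=\nu\geq 1$. The parent of $(i,d)$ is $(i,d-1)$ if $d>i$, and $(i-1,i-1)$ if $d=i>0$. The node $(i,d)$ has parity $i\bmod 2$, has $f=1$ iff $d=i$, and has tile $\#$ iff $d=\nu_i$.

The $i$-th tooth of the comb is meant to be the history of cell $i$. Legality does not compare neighboring teeth. One part of our theory will compare teeth $2j$ and $2j+1$, and another will compare teeth $2j+1$ and $2j+2$.

### 4.2 The Theories

Let $G$ be the number of tags. Give the tags $\lambda$ distinct numbers $j_\lambda\in\{3,5,\dots,2G+1\}$, let $m=2G+3$, and put
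$$S(x)=s^m(x),\qquad L_\lambda(x)=P(x)\wedge P(s(x))\wedge P(s^{j_\lambda}(x)).$$
A *realization* of a tagged tree in a structure is a map $g$ such that $L_\lambda(g(a))$ holds when $a$ has tag $\lambda$, and $S(g(a))=g(a')$ when $a'$ is the parent of $a$.

For $p\in\{0,1\}$, let $\alpha_p$ be the universal closure of the following Horn clauses:

- (A1) $L_\lambda(x)\wedge L_\mu(y)\wedge P(S(x))\wedge S(x)=S(y)\to x=y$, when neither $\lambda$ nor $\mu$ has the form $(p,\cdot,1)$;
- (A2) $\neg(L_\lambda(x)\wedge L_\mu(x))$, when $\lambda\ne\mu$ have the same parity;
- (A3) $\neg(L_\lambda(x)\wedge L_\mu(x))$, when $\lambda=(p,\tau,\cdot)$, $\mu=(1-p,\tau',\cdot)$, and $\tau$ does not overlap $\tau'$.

A *leaf* is an element without predecessors. Assign to each tag its own binary position among $0,\dots,G-1$. Let $W_\lambda(x)$ say that the number of leaves $y$ with $s(y)=x$ is less than $2^G$ and has digit $1$ at the position of $\lambda$. Let $\beta$ be the universal closure of:

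- (B1) $L_\lambda(x)\wedge\bigwedge_{i=1}^k\big(S(y_i)=x\wedge L_{\mu_i}(y_i)\wedge W_{\mu_i}(y_i)\big)\to W_\lambda(x)$, for each legal list $\mu_1,\dots,\mu_k$ of tags for the children of a node tagged $\lambda$ (here $0\le k\le2$);
- (B2) $\neg(L_{\lambda_0}(x)\wedge W_{\lambda_0}(x))$.

The theory $\mathcal T_{\mathcal M}$ is axiomatized by $\alpha_0\vee\alpha_1\vee\beta$.

**Theorem 6.** *$\mathcal T_{\mathcal M}$ is always **SI**, **SM**, **FM**, **SF**, **FW** and **SW**. It is convex iff $\mathcal M$ does not halt. If $\mathcal M$ halts after $h$ steps, every counterexample to convexity has more than $h$ literals.*

So no algorithm can tell the first line of the table from the second. Let $\varsigma$ be Radó's Busy Beaver function [18].

**Corollary 2.** *Convexity of finitely axiomatized $\Sigma^1_s[\{P\}]$-theories is $\Pi^0_1$-complete, and remains undecidable for those with the other six properties. There is a computable $f$ such that, for every $k\geq 1$, some sentence of length at most $f(k)$ axiomatizes a non-convex theory of this kind in which every counterexample to convexity has more than $\varsigma(k)$ literals.*

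## 5 Conclusion

For finitely axiomatized theories over its own signatures, the table of [2] can be consulted by an algorithm. Unary predicates leave six columns decidable and make convexity undecidable.

We have not analyzed the complexity of the procedures, and the one for convexity involves an unbounded search. We have also not treated properties with respect to proper subsets of the sorts, or functions between different sorts.

## A Preliminaries of the Appendix

Besides compactness and the Löwenheim–Skolem theorem, we use the following facts.

**(F1)** Satisfiability of first-order sentences with one unary function and unary predicates is decidable [10]. By Section 2.1, so is $\mathcal T$-satisfiability of first-order formulas.

**(F2)** It is decidable whether an MSO sentence holds in some pattern [12, Section 8]. (A missing edge can be coded by a marked loop.) Hence inclusion between MSO-definable classes of patterns is decidable.

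**(F3)** Call two graphs, possibly infinite and possibly with distinguished nodes, *$q$-equivalent* if they satisfy the same MSO sentences of quantifier rank at most $q$. The number of equivalence classes is computably bounded. Equivalence is preserved by disjoint unions, by adding an edge between distinguished nodes, and by forgetting distinguished nodes [19].

**(F4)** Presburger arithmetic is decidable, and its definable sets are effectively finite unions of sets $x_0+\mathbb Nx_1+\dots+\mathbb Nx_j$ [20]. We code $\aleph_0$ by an extra bit.

**(F5)** Every subset of $\mathbb N^k$ has finitely many minimal elements (Dickson's lemma). Finite sequences over a well-quasi-order are well-quasi-ordered by embedding [21].

## B Proof of Theorem 1

The *local* formulas $\mu(x)$ are generated from $\top$, $P(x)$ and $s^k(x)=x$ by Boolean connectives and the operations $\mu(s(x))$ and $\exists^{\ge k}y.\,(s(y)=x\wedge\mu(y))$.

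**Lemma 1.** *Every one-sorted sentence is effectively equivalent to a Boolean combination of sentences $\exists^{\ge k}x.\,\mu(x)$ with $\mu$ local.*

*Proof.* We show that every formula is equivalent to a Boolean combination of such sentences, equations and local formulas. An equation $s^i(y)=s^j(y)$ is local. So it suffices to eliminate $\exists y$ from a conjunction of a local formula $\mu(y)$ with literals $s^i(y)=\tau$ and $s^i(y)\neq\tau$, where $y$ does not occur in $\tau$. We use induction on the largest $i$.

If some literal is $y=\tau$, substitute $\tau$ for $y$. Otherwise let $y\ne\tau_1,\dots,y\ne\tau_k$ be the literals with $i=0$. If there are no other literals, the formula says that more elements satisfy $\mu$ than there are distinct $\tau_j$ satisfying $\mu$. This has the required form.

Otherwise the other literals form a conjunction $\eta(s(y))$, and the formula is equivalent to $\exists z.\,(\eta(z)\wedge\chi(z))$. Here $\chi(z)$ says that $z$ has more predecessors satisfying $\mu$ than there are distinct $\tau_j$ that are such predecessors. It is a Boolean combination of local formulas and equations $\tau_j=\tau_{j'}$ and $s(\tau_j)=z$. After passing to disjunctive normal form, the largest $i$ has decreased. ∎

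Put $\alpha$ in this normal form. Let $\Phi$ consist of its local formulas, all formulas used in generating them, and the formulas $P(x)$. Let $r\ge1$ bound all numbers $k$ that occur. A cycle is *short* if its length is at most $r$.

**Decorations.** We *decorate* a structure in three steps.

1. Choose one *closing* edge on each short cycle.
2. Choose a map $c$ into $\{0,\dots,2r\}$ with $c(a)\ne c(s^j(a))$ whenever $1\le j\le r$ and $s^j(a)\ne a$. Such a map exists by greedy coloring and compactness, because every finite set of nodes contains a node with at most $2r$ constraints inside that set.

   The *state* of $a$ lists, for $j=0,\dots,r$, the formulas of $\Phi$ true at $s^j(a)$, the value $c(s^j(a))$, and whether the edge leaving $s^j(a)$ is closing.
3. For each node and each state, suppose $\kappa$ non-closing edges enter the node from nodes in that state. Give $\min(\kappa,r)$ of them the indices $1,\dots,\min(\kappa,r)$, and give the rest the index $0$.

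The *port* of a non-closing edge consists of the states of its two ends and its index. It is *strict* if the index is positive and *loose* otherwise. The *label* of a node consists of its state, its *out-port* (none if its edge is closing), and the set of its *in-ports*.

Let $\Lambda$ be the finite set of labels that occur in decorated structures. Decorations are first-order describable with additional unary predicates, so $\Lambda$ is computable by (F1).

For $1\leq k\le r$, a node satisfies $s^k(a)=a$ iff entries $0$ and $k$ of its state have the same value of $c$. If this happens for some $k$, call the state *cyclic*. A cyclic state determines the length of the cycle, all states along it, and the position of its closing edge.

**Counting.** Let $X$ be the set of nonzero vectors $x\in(\mathbb N\cup\{\aleph_0\})^\Lambda$ that satisfy the conditions below. Here $\mathrm{out}_\pi$ and $\mathrm{in}_\pi$ are the sums of $x_\lambda$ over the labels having $\pi$ as out-port and as an in-port, respectively.

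- For strict $\pi$, $\mathrm{out}_\pi=\mathrm{in}_\pi$.
- For loose $\pi$, $\mathrm{out}_\pi>0$ implies $\mathrm{in}_\pi>0$.
- The normal form of $\alpha$ is true when the number of elements satisfying $\mu$ is read as the sum of $x_\lambda$ over the labels whose state lists $\mu$ in entry $0$.

The set $X$ is Presburger-definable.

A labeling of a pattern $D$ by elements of $\Lambda$ is *admissible* if:

- (L1) each label gives the correct color;
- (L2) if $a\to a'$ is an edge and $a$ has an out-port, this is an in-port of $a'$, and no two edges entering a node have the same strict port;
- (L3) if $a$ has an edge but no out-port, it lies on a cycle of $D$ of the length recorded in its state, all of whose other nodes have cyclic states and out-ports.

The *count vector* of a labeling records how often each label is used.

**Lemma 2.** *A pattern $D$ embeds in a model of $\alpha$ of size $\kappa\le\aleph_0$ iff it has an admissible labeling whose count vector is at most some $x\in X$ with $\sum_\lambda x_\lambda=\kappa$.*

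*Proof.* Suppose $D$ embeds in such a model. Decorate the model, choosing each closing edge outside the image of the edges of $D$ unless the whole cycle lies in that image. The induced labeling of $D$ is admissible, and the count vector of the model belongs to $X$.

Conversely, add labeled nodes to $D$ until the count vector is $x$. For a strict port $\pi$, the edges of $D$ form a finite partial matching between the nodes with out-port $\pi$ and those with in-port $\pi$. These sets have equal cardinality, so the matching extends to a bijection. Add the corresponding edges. Send each remaining node with a loose out-port to any node that has this in-port.

The non-closing edges of short cycles have strict ports. Hence the nodes with cyclic states now form disjoint paths, apart from the closing edges already in $D$. Each path runs once through the states of a short cycle, from the target of its closing edge to the source. Close each path into a cycle. By (L3), this agrees with $D$.

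We obtain a structure of size $\kappa$ that contains $D$ and has three properties.

- Along each edge, the state shifts by one entry.
- For $1\le k\le r$, a node satisfies $s^k(a)=a$ iff its state says so. One direction follows from the shift of the values of $c$, and the other from the way cycles were closed.
- The number of predecessors of a node in any given state, capped at $r$, is the same as for a node with the same label in a decorated structure.

By induction on $\mu\in\Phi$, a node therefore satisfies $\mu$ iff entry $0$ of its state lists $\mu$. As $x\in X$, the structure satisfies $\alpha$. ∎

We now prove the four claims.

(1) Let $Y$ be $X$, its set of finite members, or its set of members with an infinite entry. The vectors in $\mathbb N^\Lambda$ that are below no member of $Y$ form a Presburger-definable, upward closed set. Its finitely many minimal elements can be computed by (F4) and (F5). Thus being below a member of $Y$ is a Boolean combination of conditions "label $\lambda$ is used at least $k$ times". Admissibility is first-order, so Lemma 2 gives the MSO sentences.

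(2) This follows from Lemma 2, since a pattern has finitely many labelings.

(3) The maximal elements of $X\cap\mathbb N^\Lambda$ form a Presburger-definable antichain, which is finite by (F5). Let $N$ bound their sums. A decorated finite model with more than $N$ elements is an admissibly labeled pattern whose count vector is not maximal. By Lemma 2 it embeds in a larger finite model.

(4) Write $X\cap\mathbb N^\Lambda$ as in (F4). If the count vector of $D$ is below a member of $x_0+\mathbb Nx_1+\dots+\mathbb Nx_j$, it is below $x_0+|D|(x_1+\dots+x_j)$. Now apply Lemma 2. ∎

## C Proof of Theorems 2 and 3

A *diagram* is a pair $(D,e)$, where $D$ is a pattern and $e=(e_1,e')$ is an $n$-tuple of positive integers with $e_1\ge|D|$. It *holds* in $(A,v)$ if $D$ embeds in $A$ and $e\le(|A|,v)$. Its *cube* has $e_i$ variables of sort $\sigma_i$, declares them distinct, and describes the colors and edges of $D$ on the first $|D|$ variables of sort $\sigma$.

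Suppose an assignment in $(A,v)$ satisfies $\phi$. Let $D$ consist of the values of the subterms of $\phi$ of sort $\sigma$ (or one node, if there are none), with the edges between them. Put $e_1=|D|$. Choose a finite $e'\le v$ with $\hat e'=\hat v$ that is large enough to count the values of the other variables. The entries of $e$ can be kept at most $|\phi|+t$.

This diagram holds in $(A,v)$. Its cube implies $\phi$ once the variables of $\phi$ are equated with the appropriate variables of the cube. We call it a *diagram of $\phi$ in $(A,v)$*.

*Proof of Theorem 2.* For necessity, let a non-empty $D$ embed in a model $A$ of $\theta_u$, and apply the property to the cube of $(D,(|D|,u))$, which holds in $(A,u)$. This gives conditions 1–3 directly. For condition 4, an infinite $A$ and the target size $(|A|,u')$ give the inclusion. For finite $A$, take $D=A$ and the target sizes $(|A|,u')$ and $(|A|+1,u)$.

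For sufficiency, take a diagram $(D,e)$ of $\phi$ in a model $(A,v)$, and let $u=\hat v$.

1. Take an infinite model of $\theta_{(t,\dots,t)}$ containing $D$, and make the other sorts infinite.
2. Take a finite model of some $\theta_{u'}$, $u'\ge u$, containing $D$, and a finite $v'\ge e'$ with $\hat v'=u'$.
3. Give the other sorts the sizes $e'$. Keep $A$ if it is finite. Otherwise replace it by a finite model of $\theta_u$ containing $D$.
4. Let $(\kappa,v')\ge(|A|,v)$. If $\kappa$ is finite, repeated one-point extensions give a model of $\theta_u$ of size $\kappa$, which also satisfies $\theta_{\hat v'}$. If $\kappa$ is infinite, then $D\in\mathrm{Inf}(\theta_u)$, using one-point extensions and compactness when $A$ is finite. So $D\in\mathrm{Inf}(\theta_{\hat v'})$, and Löwenheim–Skolem gives a model of size $\kappa$.

Having a one-point extension that satisfies $\theta_u$ is a first-order property. To express it, guess the color of the new point and its image, and split every quantifier according to whether its value is the new point. All four conditions are therefore decidable by Theorem 1(1) and (F2). ∎

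*Proof of Theorem 3.* A witness provides finite models, so **FW** implies **FM**. Conversely, assume **FM** and let $\phi$ be satisfiable. Take a diagram $(D,e)$ of $\phi$ in a finite model $(A,v)$. By Theorem 1(4), $D$ embeds in a model $A'$ of $\theta_{\hat v}$ of size linear in $|\phi|$, and $\phi$ is satisfiable in $(A',e')$. So it suffices to conjoin $z=z$ for linearly many fresh variables of each sort, which can then enumerate this model. ∎

## D Proof of Theorem 4

Let $N$ be as in Theorem 1(3) for all the sentences $\theta_u$ at once.

**Necessity.** Let a non-empty $D$ embed in $A$, and let $\phi$ be the cube of $(D,(|D|,u))$. Some assignment in $(A,u)$ satisfies $\phi\wedge\mathit{wit}(\phi)$. It also does so in the extension $(B,u')$.

Let $Y\subseteq B$ be finite and contain the values of all variables of sort $\sigma$ in this formula. Add variables so that the named elements are exactly $Y$ together with $u''$ elements of the other sorts. Let $\delta$ be the resulting arrangement of all the variables. The strong witness gives a model of $\mathit{wit}(\phi)\wedge\delta$, hence of $\phi$, of size $(|Y|,u'')$. This proves (W2). Taking $D=A$ and $|Y|=k$ proves (W1).

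**Sufficiency.** Call a diagram $(D,e)$ *safe* if, whenever it holds in a $\mathcal T$-model of size $w$, it holds in a $\mathcal T$-model of size $k$ for every finite tuple $k$ with $e\le k\le w$. Safety is decidable by Theorem 1(2).

We claim that every diagram $(D,e)$ of $\phi$ in a model $(A,v)$ can be enlarged, within $(A,v)$, to a safe one. Let $u=\hat v$.

If $A$ is finite, enlarge $D$ to $A$ and put $e_1=|A|$. The result is safe by (W1).

Suppose $A$ is infinite. Let $V$ be the set of $u'\ge u$ such that $A$ extends to a model of $\theta_{u'}$. By compactness, we can enlarge $D$ within $A$ so that $D\notin\mathrm{Age}(\theta_{u'})$ for all $u'\ge u$ outside $V$.

Let $u\le u''\le u'\in V$. Applying (W2) to a large pattern containing $D$, we embed $D$ in a finite model of $\theta_{u''}$ with more than $N$ elements. Every such model has a proper extension satisfying $\theta_{u''}$. By (W1) with three equal indices, it has a one-point extension satisfying $\theta_{u''}$. So $D$ embeds in models of $\theta_{u''}$ of all sufficiently large finite sizes. Raising $e_1$ above these finitely many thresholds makes the diagram safe, which proves the claim.

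Now consider the formulas that imply $\phi$ and consist of the cube of a safe diagram, on fresh variables, together with equalities identifying the variables of $\phi$ with variables of the cube. By the claim, their existential closures over the fresh variables cover all models of $\phi$. By compactness finitely many suffice, and by (F1) we can find them by search. Let $\mathit{wit}(\phi)$ be the conjunction of $\phi$ with their disjunction, reading an empty disjunction as $x\ne x$.

Suppose $\mathit{wit}(\phi)\wedge\delta$ holds in a model of size $w$, through the diagram $(D,e)$. Let $k$ count the values of its variables in each sort, so that $e\le k\le w$. By safety, $D$ embeds in a model of size exactly $k$. Extend this embedding to a sort-preserving bijection from the values of the variables onto that model, and transport the assignment. The chosen disjunct and $\delta$ remain true, and every element is named. So $\mathit{wit}$ is a strong witness.

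**Decidability.** For (W2), add a predicate $Q$. Let $\zeta$ say that $\theta_{u'}$ holds and that $Q$ is a substructure satisfying $\theta_u$. Then (W2) says that every pattern which, with all its nodes placed in $Q$, belongs to $\mathrm{Age}(\zeta)$ also belongs to $\mathrm{Fin}(\theta_{u''})$. This is decidable by Theorem 1(1) and (F2).

For (W1), the finitely many $A$ with $|A|\le N$ are checked using Theorem 1(2). For larger $A$, (W1) is equivalent to the following two conditions, for all $u\le u''\le u'$ and all finite models $A$ of $\theta_u$ with $|A|>N$:

- if $A\in\mathrm{Age}(\theta_{u'})$, then $A\models\theta_{u''}$;
- $A$ has a one-point extension satisfying $\theta_u$.

The first is the case $k=|A|$ of (W1), and the second follows from (W1) and the choice of $N$. Conversely, the first condition followed by repeated use of the second, for $u''$, gives (W1). Both conditions are decidable by Theorem 1(1) and (F2). ∎

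## E Proof of Theorem 5

### E.1 Homomorphisms

Here $\Pi=\emptyset$, and patterns may also contain *bare* nodes of sorts $\sigma_2,\dots,\sigma_n$, which have no edges. Let $K$ be the class of patterns that embed in $\mathcal T$-models. A pattern is in $K$ iff, for some $u\in U$, its part of sort $\sigma$ is in $\mathrm{Age}(\theta_u)$ and it has at most $u_i$ nodes of sort $\sigma_i$ whenever $u_i<t$. So $K$ is effectively MSO-definable.

A *homomorphism* preserves sorts and edges. Two distinct nodes of the same sort are *separable* if some homomorphism into a $\mathcal T$-model gives them different images. A pattern is *separated* if it has a homomorphism into a $\mathcal T$-model and all such pairs are separable. These notions are decidable by (F1).

**Lemma 3.** *The following are equivalent: (a) $\mathcal T$ is convex; (b) every separated pattern is in $K$; (c) every pattern that embeds in a product of two $\mathcal T$-models is in $K$.*

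*Proof.* If a separated pattern is outside $K$, the cube describing its edges implies that two of its nodes are equal, but implies no particular equality. So (a) implies (b). The projections show that (b) implies (c).

Assume (c). By compactness and induction, every finite product of $\mathcal T$-models embeds in a $\mathcal T$-model. If a cube $\phi$ is satisfiable together with each of the literals $x_i\ne y_i$, the product of these solutions satisfies $\phi\wedge\bigwedge_ix_i\ne y_i$. This gives (a). ∎

Each component of sort $\sigma$ of a pattern is either a tree, whose *root* has no outgoing edge, or contains exactly one cycle. Distinct nodes with the same successor are *siblings*. The *height* $h(a)$ of a node is the supremum of the lengths of walks ending in it. The *depth* of a component with a cycle is the supremum of the distances of its nodes to the cycle.

Let $C(D)$ be the set of cycle lengths of $D$. A *$C$-model* is a $\mathcal T$-model that has, for each $k\in C$, a cycle whose length divides $k$. We need four observations.

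**(H1)** A tree maps level by level into any orbit, and can be wound around any cycle with the image of one node prescribed. A component with a cycle of length $k$ can be wound in the same way around any cycle whose length divides $k$, and can only be mapped into components with such a cycle. Components are mapped independently. Hence $D$ has a homomorphism into a $\mathcal T$-model iff that model is a $C(D)$-model.

**(H2)** Let $x,y$ be siblings in a component $E$ of a pattern. Let $Z$ be a component with a cycle, into which $E$ can be mapped. Then some homomorphism $E\to Z$ separates $x$ and $y$ iff $\mathrm{depth}(Z)>\min(h(x),h(y))$.

Indeed, if the images differ, one of them is off the cycle, which gives the inequality. Conversely, let $h(x)$ be the minimum, so that $x$ is not on a cycle. Choose $z\in Z$ at distance one from the cycle with $h(z)\ge h(x)$. Map the subtree of $x$ to a walk ending in $z$, and wind the rest of $E$ around the cycle, sending $s(x)$ to $s(z)$.

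**(H3)** To show that all pairs are separable, it suffices to treat bare pairs, pairs of cycle nodes, pairs containing a root, and siblings. Moving both nodes of any other pair forward leads to one of these, and a homomorphism that separates the later pair separates the earlier one.

**(H4)** If some $C(D)$-model has an infinite orbit, all pairs containing a root are separable. Map the tree of the root along the orbit. If the other node is in a different component, start far enough along the orbit to avoid its image.

### E.2 Finitely Many Obstructions

An *obstruction* is a pattern $E$ together with an inseparable pair of its nodes. It *occurs* in $D$ if some homomorphism $E\to D$ separates this pair. In that case $D$ is not separated.

**Lemma 4.** *Let $C$ be finite, and suppose a $C$-model exists. There are finitely many obstructions such that one of them occurs in each non-separated pattern $D$ with $C(D)=C$.*

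*Proof.* Let $O$ consist of one cycle of each length in $C$, and write $+$ for disjoint union. The pattern $O$ maps into every $D$ under consideration, and it maps into a $\mathcal T$-model iff that model is a $C$-model.

First suppose that no $C$-model has an infinite orbit. By compactness, orbits in $C$-models have at most $j$ elements, for some $j$. Thus $C$-models satisfy $s^j(x)=s^{j+j!}(x)$. So $O$ plus a path $x_0\to\dots\to x_{j+j!}$, with the pair $x_j,x_{j+j!}$, is an obstruction.

In patterns where it does not occur, simple paths have bounded length. These patterns are well-quasi-ordered by embedding: apply (F5) to trees by induction on height, then to components, and then to patterns. The non-separated ones with $C(D)=C$ have finitely many minimal members, which supply the remaining obstructions.

Now suppose that some $C$-model has an infinite orbit. By (H3) and (H4), a non-separated $D$ has an inseparable pair $x,y$ of one of three kinds.

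*Bare nodes or cycle nodes.* By (H1), the pair is already inseparable in $O$ plus the two bare nodes, or in $O$ plus the one or two cycles through $x$ and $y$. There are finitely many such obstructions.

*Siblings in a component with a cycle of length $k$.* Let $d_k$ be the supremum of the depths of components of $C$-models whose cycle length divides $k$. By (H2), $\min(h(x),h(y))\ge d_k$. So $d_k$ is finite, and the component of $x$ has depth greater than $d_k$. Take $O$ plus a $k$-cycle with an attached path of $d_k+1$ edges, and take the two siblings at the junction. By (H2) this is an obstruction, and it occurs in $D$.

*Siblings in a tree.* For $\vec h=(g,h_0,\dots,h_j)$ with $j\ge1$, define a tree $F(\vec h)$ as follows. It has a path $x_0\to\dots\to x_j$ and a further node $y_0\to x_1$. It also has fresh paths of $g$ edges ending in $y_0$, and of $h_i$ edges ending in $x_i$ for each $i$. Its distinguished pair is $x_0,y_0$.

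If the root of our tree is $s^j(x)$, call $(h(y),h(x),h(s(x)),\dots,h(s^j(x)))$ the *profile* of the pair. There are homomorphisms in both directions between the tree and $F(\text{profile})$ that match $x,y$ with $x_0,y_0$. So $O+F(\text{profile})$ is an obstruction.

If $C$-models had siblings whose heights are both arbitrarily large, no $O+F(\vec h)$ would be an obstruction. Hence $O+F(d,d,0)$ is an obstruction for some $d\ge1$ that depends only on $C$. We include it, and assume that it does not occur in $D$.

For $i\ge d$ we have $h(s^i(x))\ge d$, so the siblings of $s^i(x)$ have smaller height. Thus $h(s^{i+1}(x))=h(s^i(x))+1$ whenever $i\geq d$ and $s^{i+1}(x)$ exists. Let $\vec h$ be the profile with all entries after $h_d$ removed. Every homomorphism from $F(\vec h)$ into a structure then extends to $F(\text{profile})$, so $O+F(\vec h)$ is an obstruction.

By (F5), there are finitely many minimal tuples $\vec h'$ of each length at most $d+2$ for which $O+F(\vec h')$ is an obstruction. One of them is below $\vec h$, and its obstruction occurs in $D$. ∎

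### E.3 Bounding Cycle Lengths

For $M\ge2$, write $a\sim a'$ if $a=a'$, or if $a,a'\ge M$ and $a\equiv a'\pmod M$. This is a congruence for multiplication of positive integers, with fewer than $2M$ classes.

**Lemma 5.** *Given $q$, one can compute $M\ge2$ with the following property. Let $Z$ be a component with a cycle of length $k$, let $k'\sim k$, and let $d\le\mathrm{depth}(Z)$ be finite. Then there is a $q$-equivalent component $Z'$, finite if $Z$ is, with cycle length $k'$ and $d\le\mathrm{depth}(Z')\le\mathrm{depth}(Z)$.*

*Proof.* Cut $Z$ into the $k$ trees rooted at its cycle nodes, starting with one of depth at least $d$. By (F3), the equivalence classes of chains of trees, with first and last roots distinguished, form a semigroup of size at most some computable $m$. The class of $Z$ is determined by the first tree and the product of the other $k-1$.

Let $Y$ be the set of classes of those $k-1$ trees. The sequence of sets $Y,Y^2,\dots$ satisfies $Y^i=Y^j$ whenever $i,j\ge2^m$ and $i\equiv j\pmod{(2^m)!}$. Take $M=(2^m+1)!$. If $k'\ne k$, the same product can then be obtained from $k'-1$ copies of trees already present in $Z$. ∎

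**Lemma 6.** *Given $M$ and $l$, one can compute $L_0$ such that, for all positive $a_1,\dots,a_l$, there are positive $a_1',\dots,a_l'\le L_0$ with $\mathrm{lcm}(a_i',a_j')\sim\mathrm{lcm}(a_i,a_j)$ for all $i,j$.*

*Proof.* The matrix of classes of the numbers $\mathrm{lcm}(a_i,a_j)$ is the entrywise product, over the primes $p$, of the corresponding matrices for the $p$-parts of the $a_i$. If more than $R=(2M)^{l^2}$ primes occur, two partial products agree, and the primes between them can be deleted from all the $a_i$. So we may assume that at most $R$ primes occur.

Replace those above $M$ by distinct primes from the same classes, chosen among the first $R$ primes above $M$ in each class. These exist by Dirichlet's theorem and can be found by search.

Finally, $p^e\sim p^{e'}$ whenever $e,e'\ge2M$ and $e\equiv e'\pmod{(2M)!}$. For each $p$, list $0$ and the exponents of $p$ in $a_1,\dots,a_l$ in increasing order. Whenever two consecutive entries differ by more than $2M+(2M)!$, subtract $(2M)!$ from all exponents above the gap. This preserves their order and the classes of the prime powers, and ends with exponents at most $l(2M+(2M)!)$. ∎

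**Lemma 7.** *One can compute $L$ such that, if $\mathcal T$ is not convex, some separated pattern outside $K$ has all its cycles of length at most $L$.*

*Proof.* Let $q$ bound the quantifier ranks of the sentence defining $K$ and of the sentences $\theta_u$, written with the edge relation. Let $m$ bound the number of $q$-equivalence classes, and take $M$ from Lemma 5.

By Lemma 3, some pattern $D\notin K$ embeds in a product $A\times B$ of two $\mathcal T$-models, which we take to be disjoint. Enlarge $D$ so that each component of $A\times B$ that it meets contains just one component of $D$, and this component contains the cycle if there is one. The pattern remains outside $K$.

If $D$ has more than $m$ components of sort $\sigma$, two partial unions of them are $q$-equivalent. By (F3), the components in between can be deleted. So assume there are at most $m$.

Let $Z_1,\dots,Z_l$, with $l\le2m$, be the components of $A$ and $B$ that have a cycle and meet a projection of $D$. Let $a_1,\dots,a_l$ be their cycle lengths. A component $E$ of $D$ has a cycle iff it lies in some $Z_i\times Z_j$. In that case its cycle length is $\mathrm{lcm}(a_i,a_j)$, and
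$$\mathrm{depth}(E)\le\max(\mathrm{depth}(Z_i),\mathrm{depth}(Z_j)).$$

Choose $a_i'\le L_0$ by Lemma 6, applied to $2m$ numbers. Using Lemma 5, make two replacements.

- Replace each $Z_i$ by a $q$-equivalent $Z_i'$ with cycle length $a_i'$ and depth at least $\min(\mathrm{depth}(Z_i),|D|)$. This gives $\mathcal T$-models $A'$ and $B'$.
- Replace each component $E\subseteq Z_i\times Z_j$ of $D$ by a $q$-equivalent finite $E'$ with cycle length $\mathrm{lcm}(a_i',a_j')$ and no greater depth. This gives a pattern $D'\notin K$.

The cycles of $D'$ have length at most $L=L_0^2$, and both $A'$ and $B'$ are $C(D')$-models. It remains to check the pairs in (H3).

*Bare pairs* are separated by $A'$ or $B'$, as they were by $A$ or $B$.

*Two nodes on one cycle* have an offset that is nonzero modulo $a_i'$ or modulo $a_j'$. Winding around the corresponding cycle separates them.

*Nodes on different cycles.* If one of the cycles has length greater than $1$, it can be wound around a cycle of length greater than $1$ in $A'$ or $B'$, with a rotation that avoids the image of the other node. Otherwise both nodes are fixed points. As $1$ is equivalent only to itself, they come from distinct fixed points of $A\times B$. So $A$ or $B$ has two fixed points, and so does $A'$ or $B'$.

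*Pairs containing a root.* A tree of $D$ lies in an acyclic component of $A\times B$, so $A$ or $B$ has an acyclic component. That component is unchanged, and (H4) applies.

*Siblings in a tree* were separated by a projection. If the projection went into an acyclic component, it is still available. If it went into $Z_i$, then by (H2) their smaller height is less than $\min(\mathrm{depth}(Z_i),|D|)$. By (H2) again, $Z_i'$ separates them.

*Siblings in a component $E'$ with a cycle* have smaller height less than
$$\mathrm{depth}(E')\le\mathrm{depth}(E)\le\max(\mathrm{depth}(Z_i'),\mathrm{depth}(Z_j')).$$
So (H2) applies once more. ∎

### E.4 The Algorithm

Compute $L$. Using (F1), determine for which $C\subseteq\{1,\dots,L\}$ a $C$-model exists, and call these sets *feasible*. Run two searches in parallel.

1. Search for a separated pattern outside $K$.
2. Search for a finite set $H$ of obstructions such that $K$ contains every pattern $D$ for which $C(D)$ is feasible and in which no member of $H$ occurs.

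The condition on $H$ is an inclusion between MSO-definable classes, so it is decidable by (F2).

By Lemma 3, the first search succeeds iff $\mathcal T$ is not convex. If $\mathcal T$ is convex, the second succeeds by Lemmas 3 and 4. If the second succeeds, every separated pattern with cycles of length at most $L$ is in $K$, so $\mathcal T$ is convex by Lemma 7. Hence exactly one search succeeds, and it gives the answer. ∎

Corollary 1 follows from Theorems 2–5.

## F Proof of Theorem 6

**Lemma 8.** *A structure extends to a model of $\beta$ iff no comb is realized in it. For a finite structure, the extension can be taken finite.*

*Proof.* If $g$ realizes a legal tree in a model of $\beta$, then (B1) and induction give $W_\lambda(g(a))$ for every node $a$ with tag $\lambda$. By (B2), the tree is not a comb.

Conversely, suppose no comb is realized in $A$. For $a\in A$, let $R(a)$ be the set of tags $\lambda$ such that some legal tree with root tag $\lambda$ has a realization sending its root to $a$. Attach to each $a$ a fresh path of two edges, so that no old element is a leaf. Also attach to $a$ the number of fresh leaves that encodes $R(a)$ in binary.

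Let $P$ be false on all fresh elements, so that they satisfy no $L_\lambda$. For $a\in A$, the formula $W_\lambda(a)$ now holds iff $\lambda\in R(a)$. So (B1) and (B2) hold. ∎

**Lemma 9.** *If a comb with teeth $0,\dots,\nu$ is realized in a model of $\alpha_0$ and in a model of $\alpha_1$, then $\nu_i=\nu$ for all $i$, and $\mathcal M$ halts within $\nu-1$ steps.*

*Proof.* Write $\tau(i,d)$ for the tile at $(i,d)$. Let $i<\nu$ have parity $p$, and let $g$ be the realization in the model of $\alpha_p$.

The nodes $(i,i+1)$ and $(i+1,i+1)$ have the same parent, so (A1) gives them the same image. By induction, (A1) gives $g(i,d)=g(i+1,d)$ for $i+1\le d\le\min(\nu_i,\nu_{i+1})$. By (A3), $\tau(i,d)$ overlaps $\tau(i+1,d)$ for these $d$. For the last such $d$, one of the tiles is $\#$, so both are. Hence $\nu_i=\nu_{i+1}$, and all teeth end at $\nu$.

We show by induction on $d<\nu$ that
$$\tau(i,d)=(\gamma_d(i-1),\gamma_d(i),\gamma_d(i+1))\qquad(0\le i\le d).$$
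For $d=0$ this is the choice of $\lambda_0$. Suppose it holds for $d$, and $d+1<\nu$. By the definition of a step, the middle entry of $\tau(i,d+1)$ is correct for $i\le d$, and so is the left entry of $\tau(0,d+1)$. The middle and right entries of $\tau(d+1,d+1)$ are $\square$, which is correct. The overlaps determine all remaining entries.

At time $\nu-1$, the head is at some cell $i\le\nu-1$. Since $(\tau(i,\nu-1),\#)$ is a step, the state is halting. ∎

**The six other properties.** Adding fixed points outside $P$ preserves each of $\alpha_0$, $\alpha_1$ and $\beta$. So $\mathcal T_{\mathcal M}$ is **SM**, and hence **SI**.

For **FM**, let $\phi$ hold in a model $A$, and let $Y$ be the set of values of its subterms. Form a finite structure $A_Y$ on $Y\cup\{*\}$, where $*$ is a fixed point outside $P$ that receives all edges leaving $Y$. It satisfies $\phi$.

If $P(s^j(x))$ holds in $A_Y$, the walk from $x$ to $s^j(x)$ avoids $*$, so it is also a walk in $A$. Consequently $A_Y$ satisfies $\alpha_p$ if $A$ does, and any comb realized in $A_Y$ is realized in $A$. By Lemma 8, $A_Y$ is a model or extends to a finite one.

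With one sort, conditions 2 and 3 of Theorem 2 coincide, which gives **SF**. Theorem 3 gives **FW**. Theorem 4 gives **SW**, since smoothness implies (W1) and **FM** implies (W2).

**Halting implies non-convexity.** Choose $\nu\ge2$ such that $\mathcal M$ has halted by time $\nu-1$. Give $(i,d)$ the tile $(\gamma_d(i-1),\gamma_d(i),\gamma_d(i+1))$ for $i\le d<\nu$, and the tile $\#$ for $d=\nu$. This defines a comb.

Let $\phi$ be the cube, in variables $z_{i,d}$, saying that this comb is realized. By Lemma 8, every model of $\phi$ satisfies $\alpha_0$ or $\alpha_1$. By (A1), $\phi$ therefore implies
$$z_{0,1}=z_{1,1}\ \vee\ z_{1,2}=z_{2,2}.$$

We show that it implies neither disjunct. Fix $p$, and identify $(i,d)$ with $(i+1,d)$ whenever $i$ has parity $p$ and $i<d$. The parent map respects this identification. Each class inherits the tags of its members. Add an untagged class $*$ as the parent of the root and of itself.

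A class other than $*$ has two child classes only if it contains a node $(d,d)$, with $d<\nu$, of parity $1-p$. In that case one of the two is $\{(d+1,d+1)\}$, whose only tag has the form $(p,\cdot,1)$.

Build a structure on the pairs $(a,j)$, where $a$ is a class and $0\le j<m$. Put $s(a,j)=(a,j+1)$ for $j<m-1$, and $s(a,m-1)=(\mathrm{parent}(a),0)$. For $a\ne*$, let $P$ hold at $(a,0)$, at $(a,1)$, and at $(a,j_\lambda)$ for each tag $\lambda$ of $a$. Let it hold nowhere else.

The formula $P(x)\wedge P(s(x))$ holds only at the points $(a,0)$ with $a\neq *$. So $L_\lambda$ holds exactly at the points $(a,0)$ for which $a$ has tag $\lambda$. Clause (A1) follows from the description of the child classes. Clauses (A2) and (A3) hold because identified nodes have opposite parities and overlapping tiles.

This structure thus satisfies $\alpha_p$ and $\phi$. For $p=0$ it falsifies the second disjunct, and for $p=1$ it falsifies the first.

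**Non-convexity implies halting.** Let $\phi$ be any counterexample to convexity. There are then models $A_1,\dots,A_k$, with $A_i$ satisfying $\phi\wedge x_i\ne y_i$, while
$$\psi=\phi\wedge\bigwedge_ix_i\ne y_i$$
is $\mathcal T_{\mathcal M}$-unsatisfiable.

Let $F$ consist of the terms over the variables of $\psi$, modulo the congruence generated by the equalities in $\phi$. Let $P$ hold only on the classes of terms $w$ for which $P(w)$ is a literal of $\phi$. The structure $F$ maps homomorphically to each $A_i$, so it satisfies $\psi$.

Hence $F$ does not extend to a model of $\beta$. By Lemma 8, some comb has a realization $g$ in $F$, and so this comb is realized in every $A_i$. Each $A_i$ therefore satisfies $\alpha_0$ or $\alpha_1$.

They cannot all satisfy the same $\alpha_p$. Universal Horn sentences are preserved by products, so $\prod_iA_i$ would then be a model of $\alpha_p$ satisfying $\psi$. Lemma 9 now applies, and $\mathcal M$ halts within $\nu-1$ steps.

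Finally, the elements $g(0,0),\dots,g(0,\nu)$ of $F$ are distinct. If $g(0,d)=g(0,d')$ with $d<d'$, applying $S^d$ gives $g(0,0)=g(0,d'-d)$. This element satisfies $L_\lambda$ for two different tags of parity $0$, and its image in $A_1$ violates (A2). All $\nu+1$ elements satisfy $P$, so $\phi$ has at least $\nu+1$ literals. ∎

*Proof of Corollary 2.* By (F1), counterexamples to convexity can be enumerated, so convexity is $\Pi^0_1$. Theorem 6 reduces non-halting to it, using only theories with the other six properties.

For the last claim, translate each $k$-state machine effectively into one that obeys the conventions of Section 4.1 and simulates it step by step. Let $f(k)$ bound the lengths of the finitely many resulting sentences. A $k$-state Busy Beaver halts after at least $\varsigma(k)$ steps, so Theorem 6 gives the bound. ∎
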